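# Treewidth and Superlinear Convergence of Robust Block Coordinate Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Robust Coordinate Descent method (RCD) of Fountoulakis and Tappenden reduces the residual of the sampled block quadratically. We ask when the *whole* error converges superlinearly. We consider exact Hessian blocks and exact subproblem solves, with each block formed from $\tau$ groups of variables chosen uniformly at random. Let $G$ be the sparsity graph of the *inverse* Hessian at the solution. If $\tau$ exceeds the treewidth of $G$, then RCD converges R-superlinearly, almost surely, on strongly convex problems with a bounded Lipschitz Hessian. On quadratics it then terminates almost surely, and it has a linear rate that is independent of the condition number. Our main result is a converse for every graph $G$. If $\tau$ is at most the treewidth and the groups are large enough, then convergence is only linear for almost every quadratic with this pattern, and it can be arbitrarily slow. When the groups are single coordinates, we prove the same threshold for chordal graphs and for $\tau\le3$. We also prove it up to a constant factor for planar graphs, and up to a polynomial for all graphs.

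## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^N}F(x):=f(x)+\Psi(x),\tag{1.1}$$

where $f$ is smooth and strongly convex, and $\Psi$ is zero or a multiple of the $\ell_1$-norm. We denote the solution by $x_*$.

Fountoulakis and Tappenden [6] proposed RCD for such problems. Each iteration draws a random block of coordinates, minimizes a second-order model on that block, and performs a line search. A distinctive feature is that the blocks need not come from a fixed partition, so any entry of the Hessian may be used. Their aim was a method that is robust to ill-conditioning and to a lack of separability.

The local theory in [6, Section 5] proves a *block* quadratic rate: the residual on the block just updated is of the order of the square of its previous value. This does not control the other coordinates, and the next update can undo the gain. Two questions remain. When does the block rate improve to a superlinear rate for $\|x_k-x_*\|$? When is the rate insensitive to the condition number?

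We answer both questions in terms of sparsity patterns. Sparsity of the Hessian is of little help: for a tridiagonal Hessian, even blocks of $N-1$ coordinates can give arbitrarily slow linear convergence. In contrast, blocks of two coordinates suffice for a fully dense Hessian whose inverse is tridiagonal. The governing quantity is the treewidth of the graph of the inverse Hessian.

### 1.1. Literature review

Global sublinear and linear rates for methods of this type were established in [7, 11]. On quadratics, the standard mean-square rate is given by the smallest eigenvalue of an expected projection [9, 14]. Tu et al. [18] gave examples in which freshly sampled blocks are much faster than fixed partitions.

Nutini, Laradji and Schmidt [13] obtain superlinear or finite convergence when a block can contain the identified support of the solution. They also use tree structure in the Hessian itself to make subproblems cheaper. Zhu and Qian [20] prove superlinear rates under additional assumptions, including conditions on the sampled blocks. In the present paper the sampling is uniform, and the blocks may be far smaller than the support.

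Several of our tools are classical. Lemma 4.1 is a form of Cholesky factorization without fill on chordal graphs [19]. Its use in Theorem 4.2(ii) parallels the one-cycle convergence of iterative proportional scaling for decomposable graphical models; see [10, 17]. The sweep in that theorem resembles the search for an inert fugitive, a game whose value is determined by treewidth [5]. The game does not prove a lower bound for RCD, because entries of the error can cancel.

Our lower bound uses the bramble theorem of Seymour and Thomas [16]. The contraction of connected sets by large penalties, and the triangular grid with its transversality property, come from Colin de Verdière's work on eigenvalue multiplicities [4]. We know of no earlier lower bound that links treewidth to the convergence rate of a coordinate method.

### 1.2. Core ideas and major contributions

All results concern exact Hessian blocks and exact subproblem solves. The variables form $n$ groups, and a block consists of $\tau$ of them. The graph $G$ describes the sparsity of the inverse Hessian, and $w$ is its treewidth.

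1. **A lower bound for every graph.** Suppose that $\tau\le w$ and that each group has at least $\binom n\tau$ coordinates. Then RCD converges only linearly on almost every quadratic with pattern $G$, from almost every starting point. The rate can be arbitrarily close to one. On a suitable rational instance, no rule for choosing the blocks gives superlinear convergence (Theorem 6.6).

2. **Single coordinates.** For groups of any size, including one, the same conclusions hold if $\tau\le w$ and either $G$ is chordal or $\tau\le3$. They also hold if $G$ is planar and $w\ge12\tau+8$, and for every $G$ if $w\ge C\tau^{10}$, where $C$ is an absolute constant (Corollary 6.8). The exact threshold for single coordinates and general graphs remains open.

3. **Matching positive results.** If $\tau>w$, the full error converges R-superlinearly almost surely under Assumption 5.1. For $\ell_1$-regularized problems this requires strict complementarity, and $G$ refers to the Hessian restricted to the support (Theorem 5.2). On quadratics there is also an explicit linear rate that does not depend on the condition number (Theorem 4.2). This rate is exact in the worst case for chordal graphs (Corollary 6.9).

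4. **Varying the blocks is essential.** If $G$ is connected, the conclusions of item 1 hold for every fixed partition into two or more blocks (Corollary 6.9).

The lower bounds rest on one construction. We build a curve of inverse Hessians along which, in the limit, all block updates fix a common vector. Arithmetic and analytic arguments then transfer this property from the limit to actual problems.

### 1.3. Format of the paper

Section 2 fixes notation and states the results that we quote. Section 3 describes the algorithm and gives two examples. Sections 4 and 5 treat the case $\tau>w$, for quadratic and general objectives respectively. Section 6 contains the lower bounds.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_A^2=x^TAx$, and $[n]=\{1,\dots,n\}$.

### 2.1. Group decomposition of $\mathbb R^N$

The coordinates are split into $n$ groups of sizes $N_1,\dots,N_n$. For $S\subseteq[n]$, let $U_S$ consist of the columns of the identity that belong to the groups in $S$, and let $V_S$ be its range. We put $x^S=U_S^Tx$ and $A_{ST}=U_S^TAU_T$.

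Let $G$ be a graph on $[n]$. We denote by $\mathcal S(G)$ the space of symmetric $N\times N$ matrices whose $(i,j)$ block vanishes whenever $i\ne j$ are not adjacent. Its positive definite members form the set $\mathcal S_{++}(G)$. Blocks that correspond to edges are allowed to vanish.

### 2.2. Treewidth, brambles and minors

A *$d$-tree* is a graph whose vertices can be numbered so that the earlier neighbours of each vertex $j$ form a clique of size $\min\{j-1,d\}$. For $d<n$, the treewidth satisfies $\operatorname{tw}(G)\le d$ if and only if $G$ is a spanning subgraph of a $d$-tree [1].

Two vertex sets *touch* if they intersect or are joined by an edge. A *bramble* is a family of nonempty connected vertex sets that touch pairwise. A graph $H$ is a *minor* of $G$ if there are disjoint nonempty connected sets $X_a\subseteq[n]$, one for each vertex $a$ of $H$, such that $X_a$ and $X_b$ touch for every edge $ab$ of $H$.

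**Theorem 2.1** (known results). *Let $\tau\ge1$.*

1. *If $\operatorname{tw}(G)\ge\tau$, then $G$ has a bramble such that every set of $\tau$ vertices is disjoint from some member [16].*
2. *If $\operatorname{tw}(G)\ge\tau$, and either $G$ is chordal or $\tau\le3$, then the complete graph $K_{\tau+1}$ is a minor of $G$. In the chordal case it is a subgraph [1].*
3. *The $g\times g$ grid is a minor of $G$ if $G$ is planar and $\operatorname{tw}(G)\ge6g-4$ [15]. The same holds for any $G$ with $\operatorname{tw}(G)\ge C_0g^{10}$, where $C_0$ is an absolute constant [3].*

### 2.3. Two estimates from analysis

**Theorem 2.2** (Remez inequality [2]). *Let $\mathcal C\subset\mathbb R^\nu$ be a convex body and let $E\subseteq\mathcal C$ have positive measure. Every polynomial $\pi$ of degree at most $d$ satisfies*

$$\sup_{\mathcal C}|\pi|\le\big(4\nu|\mathcal C|/|E|\big)^d\sup_E|\pi|.$$

**Theorem 2.3** (Cartan estimate). *Let $\psi$ be holomorphic on $|z|\le6r$, with $\psi(0)=1$ and $|\psi|\le M$. Then $|\psi|\ge M^{-7}$ on a subset of the interval $(0,r)$ of measure at least $r/2$.*

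Theorem 2.3 follows from [12, Chapter I, Theorem 11] with $\eta=1/16$.

## 3. The Algorithm

In this section we state the version of RCD that we analyse. Put

$$\ell(x;t):=f(x)+\langle\nabla f(x),t\rangle+\Psi(x+t).$$

> **Algorithm 1** (RCD with exact Hessian blocks [6]).
>
> 1. Choose $x_0\in\mathbb R^N$, $\theta\in(0,1/2)$ and $\tau\in[n]$.
> 2. For $k=0,1,\dots$, perform Steps 3–6.
> 3. Draw $S_k$ uniformly from the $\tau$-subsets of $[n]$, independently of the past.
> 4. Let $t_k$ minimize $\ell(x_k;t)+\frac12t^T\nabla^2f(x_k)t$ over $t\in V_{S_k}$.
> 5. Let $\alpha$ be the first of $1,\frac12,\frac14,\dots$ such that
> $$F(x_k)-F(x_k+\alpha t_k)\ge\theta\big(\ell(x_k;0)-\ell(x_k;\alpha t_k)\big).$$
> 6. Set $x_{k+1}=x_k+\alpha t_k$.

When all $N_i=1$, Step 3 is the sampling proposed in [6] for separable $\Psi$. A nonzero exact solution in Step 4 meets the stopping conditions of [6] for every tolerance. In Lemma 3.1 and Section 6.1 we also allow independent draws from any fixed distribution on subsets of $[n]$.

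### 3.1. The iteration on a quadratic

For $B\in\mathcal S_{++}(G)$, consider

$$f(x)=\tfrac12\|x-x_*\|_A^2,\qquad A=B^{-1},\qquad\Psi=0.\tag{3.1}$$

The full step achieves half of the decrease predicted by $\ell$, so Step 5 accepts $\alpha=1$. The error $e_k:=x_k-x_*$ therefore satisfies

$$e_{k+1}=(I-Q_{S_k})e_k,\qquad Q_S:=U_SA_{SS}^{-1}U_S^TA.\tag{3.2}$$

Here $Q_S$ is the $A$-orthogonal projection onto $V_S$. We write

$$T_k(B):=(I-Q_{S_{k-1}})\cdots(I-Q_{S_0}).$$

The following lemma defines the almost sure rate.

**Lemma 3.1.** *There is a number $\rho(B)\in[0,1]$ such that $\|T_k(B)\|^{1/k}\to\rho(B)$ almost surely. For almost every $x_0$, also $\|e_k\|^{1/k}\to\rho(B)$ almost surely.*

*Proof.* By the Furstenberg–Kesten theorem [8], the $k$th root of the norm of a product of $k$ independent, identically distributed, bounded matrices converges almost surely to a constant. This constant is at most one, because the factors are $A$-orthogonal projections.

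Fix a sample sequence. If $T_k\ne0$, the vectors $e$ in the unit ball with $\|T_ke\|<k^{-2}\|T_k\|$ lie in a slab of width $2k^{-2}$. The second claim now follows from the Borel–Cantelli lemma and Fubini's theorem. ∎

Thus, from almost every starting point, convergence is R-superlinear exactly when $\rho(B)=0$.

### 3.2. Examples

In both examples the groups are single coordinates.

#### 3.2.1. A sparse Hessian

Let $A=\mathcal L+zI$, where $\mathcal L$ is the Laplacian of a connected graph and $z>0$. Let $\tau<n$. Then $A_{SS}^{-1}$ is entrywise nonnegative, and hence so is $I-Q_S$. For the all-ones vector $\mathbf 1$,

$$(I-Q_S)\mathbf 1=\mathbf 1-zU_SA_{SS}^{-1}\mathbf 1^S\ge(1-Cz)\mathbf 1.$$

The constant $C$ depends only on the graph, because $A_{SS}\succeq\mathcal L_{SS}\succ0$. If $e_0=\mathbf 1$ and $z<1/C$, then $e_k\ge(1-Cz)^k\mathbf 1$ for every sequence of blocks. Convergence is therefore arbitrarily slow, even for a path and $\tau=n-1$.

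#### 3.2.2. A dense Hessian

Let $A_{ij}=r^{|i-j|}$ with $0<r<1$. This matrix has no zero entries, and its condition number tends to infinity as $r\to1$. Its inverse is tridiagonal. For $n=3$, updating the block $\{1,2\}$ leaves an error proportional to $(0,-r,1)^T$. Updating $\{2,3\}$ next gives the exact solution.

## 4. Global convergence theory for quadratics

In this section we extend the second example to all graphs. The first lemma gives an $A$-orthogonal decomposition of $\mathbb R^N$ into pieces with small supports.

**Lemma 4.1.** *Let $G$ be a $d$-tree, numbered as in Section 2.2, and let $B\in\mathcal S_{++}(G)$. Let $C_j$ consist of $j$ and its earlier neighbours. Let $W_j$ be the $A$-orthogonal complement of $V_{[j-1]}$ in $V_{[j]}$. Then $W_j\subseteq V_{C_j}$.*

*Proof.* Take $x\in W_j$ and put $g=Ax$. Then $x$ vanishes on the groups $i>j$, and $g$ vanishes on the groups $i<j$.

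Let $D$ be the component containing $j$ in the subgraph induced by $\{j,\dots,n\}$, and put $D'=\{j,\dots,n\}\setminus D$. No edge joins $D$ to $D'$, so $0=x^{D'}=B_{D'D'}g^{D'}$. Hence $g$ is supported on $D$. It follows that $x=Bg$ vanishes on each group $i<j$ that has no neighbour in $D$.

Suppose that $i<j$ has a neighbour in $D$. Take a shortest path from $j$ to $i$ whose interior vertices exceed $j$. If the path had interior vertices, the largest would have two earlier neighbours on the path. These would be adjacent, and the path could be shortened. Hence $i$ is adjacent to $j$, that is, $i\in C_j$. ∎

For $w=\operatorname{tw}(G)<\tau$, define

$$p:=\prod_{l=0}^{w}\frac{\tau-l}{n-l},\qquad m:=n-\tau+1,\qquad K:=m\binom n\tau^{m}.\tag{4.1}$$

The number $p$ is the probability that $S_k$ contains a given set of $w+1$ groups.

**Theorem 4.2.** *Let $\tau>\operatorname{tw}(G)$ and $B\in\mathcal S_{++}(G)$. Algorithm 1, applied to (3.1), has the following properties.*

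*(i) For every $k$, $\ \mathbf E f(x_k)\le(1-p)^kf(x_0)$.*

*(ii) There is a sequence of $m$ blocks, depending only on $G$ and $\tau$, along which $T_m(B)=0$. The algorithm reaches $x_*$ almost surely, after at most $K$ iterations in expectation.*

*Proof.* (i) Extend $G$ to a $w$-tree and apply Lemma 4.1. Let $\Pi_j$ be the $A$-orthogonal projection onto $W_j$. The spaces $W_j$ are mutually $A$-orthogonal and span $\mathbb R^N$, and $W_j\subseteq V_S$ whenever $C_j\subseteq S$. Since $|C_j|\le w+1$,

$$\mathbf E\|Q_Se\|_A^2\ge\sum_j\mathbf P(C_j\subseteq S)\,\|\Pi_je\|_A^2\ge p\|e\|_A^2.$$

The claim follows from (3.2).

(ii) Extend $G$ to a $(\tau-1)$-tree instead. Then $|C_j|=\tau$ for $j\ge\tau$, and $C_\tau=[\tau]$. If $e\in V_{[j]}$, then $(I-Q_{C_j})e$ lies in $V_{[j]}$ and is $A$-orthogonal to $W_j$. It therefore lies in $V_{[j-1]}$.

Consequently the blocks $C_n,\dots,C_{\tau+1}$ map $\mathbb R^N$ into $V_{[\tau]}$, and the block $C_\tau$ maps this space to zero. Disjoint windows of $m$ iterations contain this sequence independently, each with probability $\binom n\tau^{-m}$. ∎

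**Remark 4.3.** For $\tau<n$ the *expected* error cannot decay superlinearly unless $x_0=x_*$. Indeed, there is a block $S$ with $e_0\notin V_S$. It is drawn $k$ times in a row with probability $\binom n\tau^{-k}$, and the repetitions leave the error unchanged. This is why we state superlinear rates almost surely.

## 5. Local convergence theory

We now show that the same condition gives superlinear convergence for (1.1). The sparsity pattern is needed only at the solution.

**Assumption 5.1.** The Hessian of $f$ is Lipschitz continuous with constant $M$, and $\mu I\preceq\nabla^2f\preceq LI$ for some $\mu>0$. Moreover $\Psi=c\|\cdot\|_1$ with $c\ge0$. If $c>0$, then $|\partial_jf(x_*)|<c$ for every coordinate $j$ at which $x_*$ vanishes.

Let $\Omega$ be the support of $x_*$ if $c>0$, and the set of all coordinates if $c=0$. In this section, $A$ is the principal submatrix of $\nabla^2f(x_*)$ indexed by $\Omega$, and the groups are intersected with $\Omega$. Some groups may become empty, which does not affect the proofs in Section 4.

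**Theorem 5.2.** *Let Assumption 5.1 hold, let $A^{-1}\in\mathcal S(G)$, and let $\tau>\operatorname{tw}(G)$. For every $x_0$, Algorithm 1 almost surely satisfies*

$$\|x_k-x_*\|\le\exp\big(-2^{(1-o(1))k/K}\big)\qquad\text{as }k\to\infty.$$

*Proof.* **Convergence.** Let $t=t_S(x)$ be the direction in Step 4, which is continuous in $x$. Put $\delta=\ell(x;0)-\ell(x;t)$. The optimality condition of the subproblem gives

$$\delta\ge t^T\nabla^2f(x)t\ge\mu\|t\|^2.$$

By convexity, $\ell(x;0)-\ell(x;\alpha t)\ge\alpha\delta$. Also $F(x+\alpha t)\le\ell(x;\alpha t)+L\alpha^2\|t\|^2/2$. Hence every $\alpha\le\mu/L$ passes the test in Step 5, and each iteration decreases $F$ by at least $\theta\mu^2\|t_k\|^2/(2L)$.

Taking expectations shows that $\sum_k\sum_S\|t_S(x_k)\|^2$ is almost surely finite. The iterates are bounded, and every cluster point $\bar x$ satisfies $t_S(\bar x)=0$ for all $S$. Since $\Psi$ is separable, $\bar x=x_*$. Thus $x_k\to x_*$ and $t_k\to0$.

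**Unit steps.** We have

$$F(x)-F(x+t)\ge\delta-\tfrac12t^T\nabla^2f(x)t-\tfrac M6\|t\|^3\ge\Big(\tfrac12-\tfrac{M}{6\mu}\|t\|\Big)\delta.$$

Hence $\alpha=1$ for all large $k$.

**Linearization.** For large $k$, each coordinate $j$ of the sampled block satisfies

$$-\big(\nabla f(x_k)+\nabla^2f(x_k)t_k\big)_j\in c\,\partial|(x_{k+1})_j|.\tag{5.1}$$

The left side tends to $-\partial_jf(x_*)$. For $j\notin\Omega$ this forces $(x_{k+1})_j=0$. Every group is sampled infinitely often, so eventually $x_k$ vanishes outside $\Omega$. If $c>0$, it also eventually has the signs of $x_*$.

From then on,

$$F(x_k)-F(x_*)=f(x_k)-f(x_*)-\langle\nabla f(x_*),e_k\rangle.$$

Since $F$ does not increase, we obtain

$$\|e_{k'}\|\le\sqrt{L/\mu}\,\|e_k\|\qquad\text{for all }k'\ge k.\tag{5.2}$$

For a sampled coordinate $j\in\Omega$, the left side of (5.1) equals $-\partial_jf(x_*)$. Taylor's theorem and (5.2) give $(Ae_{k+1})_j=O(\|e_k\|^2)$. Hence $Q_{S_k}e_{k+1}=O(\|e_k\|^2)$. Since $e_{k+1}-e_k\in V_{S_k}$,

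$$e_{k+1}=(I-Q_{S_k})e_k+O(\|e_k\|^2).\tag{5.3}$$

**The rate.** Divide the iterations into windows of length $m$. Call a window good if it contains the sequence of Theorem 4.2(ii). Let $\varepsilon_r$ be the norm of the error at the end of the $r$th good window.

By (5.2) and (5.3), $\varepsilon_{r+1}\le C\varepsilon_r^2$ for some constant $C$ and all large $r$. Since $\varepsilon_r\to0$, there is an $r_0$ such that $C\varepsilon_r\le2^{-2^{r-r_0}}$ for $r\ge r_0$. By the law of large numbers, $(1+o(1))k/K$ good windows are complete at iteration $k$. A final use of (5.2) proves the claim. ∎

The constant $K$ is very large when $n$ is large, so Theorem 5.2 is an asymptotic statement. For quadratics at moderate accuracy, the relevant guarantee is Theorem 4.2(i).

## 6. Lower bounds

In this section we show how the preceding results fail when $\tau\le\operatorname{tw}(G)$. Quadratics of the form (3.1) suffice.

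**Definition 6.1.** Fix $G$, the group sizes and the sampling distribution. We say that RCD is *only linear* if all three of the following hold.

- **(L1)** $\rho(B)>0$ for Lebesgue almost every $B\in\mathcal S_{++}(G)$.
- **(L2)** $\sup\{\rho(B):B\in\mathcal S_{++}(G)\}=1$.
- **(L3)** There are a rational $B\in\mathcal S_{++}(G)$, a starting point and constants $c_1,c_2>0$ such that $\|e_k\|\ge c_1c_2^k$ for every $k$ and *every* sequence of blocks from the support of the distribution.

Property (L3) also covers greedy and other adaptive rules for choosing among these blocks.

### 6.1. Obstructions

The next definition describes a direction that certain blocks cannot detect.

**Definition 6.2.** An *obstruction* consists of rational matrices $\Lambda,\Theta,\Gamma\in\mathcal S(G)$ with the following properties.

1. $\Lambda\succeq0$. We put $Y:=\ker\Lambda$.
2. $u^T\Theta u\ge0$ for $u\in Y$. We put $Z:=\{u\in Y:u^T\Theta u=0\}$, which is a subspace.
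3. $u^T\Gamma u=\varphi(u)^2$ for $u\in Z$, where $\varphi$ is a nonzero rational linear functional on $Z$.

A set $S\subseteq[n]$ is *blind* if some $u\in Z$ satisfies $u^S=0$ and $\varphi(u)=1$.

An obstruction determines the curve

$$B(z):=z^{-12}\Lambda+z^{-4}\Theta+\Gamma+z^2I\ \in\mathcal S(G).\tag{6.1}$$

Let $\mathcal O$ be the ring of rational functions of $z$ with rational coefficients and no pole at $0$. Let $v$ be the first unit vector of $\mathbb R^N$. The following lemma shows that, in suitable coordinates, the iteration extends to $z=0$.

**Lemma 6.3.** *Given an obstruction, there are $z_0>0$ and matrices $\tilde B(z)$ and $R_S(z)$, with entries in $\mathcal O$ and no poles in $|z|\le z_0$, that have the following properties.*

*(i) For $0<z\le z_0$ we have $B(z)\succ0$. There is an invertible matrix $J(z)$ such that, for problem (3.1) with $B=B(z)$,*

$$I-Q_S=J(z)R_S(z)J(z)^{-1},\qquad\|J(z)h\|_A^2=h^T\tilde B(z)h.$$

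*(ii) $\tilde B(0)\succ0$ and $v^T\tilde B(0)v=1$. Each $R_S(0)$ is a $\tilde B(0)$-orthogonal projection.*

*(iii) If $S$ is blind, then $R_S(0)v=v$.*

*Proof.* Choose a rational basis of $\mathbb R^N$ made of four classes:

1. a vector $u_0\in Z$ with $\varphi(u_0)=1$;
2. a basis of $\ker\varphi\subset Z$;
3. vectors that complete these to a basis of $Y$;
4. vectors that complete these to a basis of $\mathbb R^N$.

Multiply the four classes by $1$, $z^{-1}$, $z^2$ and $z^6$ respectively. Let $D(z)$ have the resulting vectors as columns, and put $\tilde B(z)=D(z)^TB(z)D(z)$.

We examine the four terms of (6.1).

- The matrix $\Lambda$ annihilates $Y$. Its term therefore contributes only to the $(4,4)$ block of $\tilde B$, at order $z^0$.
- Since $\Theta$ is semidefinite on $Y$, we have $u^T\Theta y=0$ for $u\in Z$ and $y\in Y$. Its term contributes to the $(3,3)$ block at order $z^0$. Its other contributions involve class 4 and have exponent at least $-4+6-1=1$.
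- On $Z$ we have $u^T\Gamma u'=\varphi(u)\varphi(u')$. So $\Gamma$ contributes $1$ to the $(1,1)$ entry. Its other contributions involve class 3 or 4 and have exponent at least $2-1=1$.
- The term $z^2I$ contributes to the $(2,2)$ block at order $z^0$, and elsewhere with exponent at least $1$.

Thus $\tilde B$ is a polynomial in $z$, and $\tilde B(0)$ is block diagonal. Each of its four blocks is positive definite by the choice of the classes. Hence $B(z)\succ0$ for small $z>0$.

Next consider the gradient $g=Ae$. After an update of the block $S$, the new gradient $g_+$ satisfies $g_+^S=0$ and $B(g_+-g)\in V_S$. So $g_+$ is the $B$-orthogonal projection of $g$ onto $\{g:g^S=0\}$.

Write $g=D(z)h$. Then $e=J(z)h$ with $J=BD$, and $\|e\|_A^2=h^T\tilde Bh$. In the coordinates $h$, the update is the $\tilde B(z)$-orthogonal projection onto $\ker U_S^TD(z)$.

The ring $\mathcal O$ is a principal ideal domain. The module

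$$\mathcal M_S:=\{h\in\mathcal O^N:U_S^TD(z)h=0\}$$

has a torsion-free quotient in $\mathcal O^N$, so it is a direct summand. A basis of $\mathcal M_S$ therefore forms a matrix $P(z)$ that has full column rank at $z=0$. For small $z\ne0$, a count of dimensions shows that the columns of $P(z)$ span $\ker U_S^TD(z)$. The update is thus given by

$$R_S:=P(P^T\tilde BP)^{-1}P^T\tilde B,$$

with $R_S:=0$ if $\mathcal M_S=\{0\}$. This matrix has entries in $\mathcal O$, and $R_S(0)$ is the $\tilde B(0)$-orthogonal projection onto the range of $P(0)$. This proves (i) and (ii).

Finally, let $S$ be blind. Its witness $u$ solves a rational linear system, so we may take it to be rational. Since $u-u_0\in\ker\varphi$, we have $D(z)^{-1}u=v+zv'$ for a constant rational vector $v'$. This vector belongs to $\mathcal M_S$. Setting $z=0$ shows that $v$ lies in the range of $P(0)$, which proves (iii). ∎

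We now pass from the limit $z=0$ to fixed problems and arbitrarily many iterations.

**Theorem 6.4.** *Suppose that there is an obstruction for which every set in the support of the sampling distribution is blind. Then RCD is only linear.*

*Proof.* **(L3).** Write every entry of every $R_S$ as a quotient of integer polynomials whose denominator has a nonzero constant term. Choose a prime $q$ that divides none of these constant terms. Put $z=q/j$, where the positive integer $j$ is not divisible by $q$ and is so large that $z\le z_0$.

The entries of $R_S(z)$ and $R_S(0)$ are then rationals with denominators prime to $q$, and $R_S(z)\equiv R_S(0)\pmod q$. For every sequence of blind sets, Lemma 6.3(iii) gives

$$h_k:=R_{S_{k-1}}(z)\cdots R_{S_0}(z)v\equiv v\pmod q.$$

In particular $h_k\ne0$. Let $b$ be a common denominator of the entries of all $R_S(z)$. Then $b^kh_k$ is a nonzero integer vector, so $\|h_k\|\ge b^{-k}$. Hence (L3) holds for $B_0:=B(z)$ and $e_0:=J(z)v$.

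**(L1).** In (3.2) we may replace $A$ by the adjugate of $B$. Put

$$\Delta(B):=\prod_S\det\big((\operatorname{adj}B)_{SS}\big),$$

which is positive on $\mathcal S_{++}(G)$. For every sample sequence, the entries of $\Delta(B)^kT_k(B)$ are polynomials on $\mathcal S(G)$ of degree at most $dk$, where $d$ does not depend on $k$.

Suppose that $\rho=0$ on a set of positive measure, which we may take to be bounded. By Fubini's theorem, there is a sequence of blind sets along which $\|T_k(B)\|^{1/k}\to0$ for almost every $B$ in this set. By Egorov's theorem, the convergence is uniform on a subset $E$ of positive measure.

Apply Theorem 2.2 to the entries of $\Delta^kT_k$, on a cube that contains $E$ and $B_0$. Since $\Delta$ is bounded on $E$, we obtain

$$\|\Delta(B_0)^kT_k(B_0)\|^{1/k}\to0.$$

This contradicts (L3).

**(L2).** Equip $\mathbb C^N$ with the Hermitian norm defined by $\tilde B(0)$. By Lemma 6.3(ii), there is a constant $C$ such that each $R_S(z)$ has norm at most $1+C|z|$ for complex $|z|\le z_0$. For a sequence of blind sets, define

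$$\psi_k(z):=v^T\tilde B(0)R_{S_{k-1}}(z)\cdots R_{S_0}(z)v.$$

This function is holomorphic, with $\psi_k(0)=1$ and $|\psi_k(z)|\le\exp(Ck|z|)$. Let $0<r\le z_0/6$. Theorem 2.3 and Fubini's theorem give, for every $k$,

$$\int_0^r\mathbf P\big(|\psi_k(z)|\ge\exp(-42Crk)\big)\,dz\ge\frac r2.\tag{6.2}$$

For fixed $z\in(0,r)$, Lemma 6.3(i) bounds $|\psi_k(z)|$ by a constant times $\|T_k(B(z))\|$. If $\rho(B(z))<\exp(-42Cr)$ for all such $z$, the integrand in (6.2) would tend to zero pointwise. This would contradict (6.2), by dominated convergence. Hence $\rho(B(z))\ge\exp(-42Cr)$ for some $z$. Letting $r\to0$ proves (L2). ∎

### 6.2. The threshold for every graph

The next lemma produces obstructions from connected sets. Part (i) makes a vector constant along each set, so that any two sets that touch can interact.

**Lemma 6.5.** *Let $(X_a)$ be a finite nonempty family of nonempty connected vertex sets of $G$. Suppose that each vertex $i$ lies in at most $N_i$ of them.*

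*(i) There are a rational $\Lambda\in\mathcal S(G)$ with $\Lambda\succeq0$, and a rational basis $(u_a)$ of $\ker\Lambda$, such that $u_a$ is supported on the groups in $X_a$. Let $\sigma(y)$ be any rational quadratic form that contains $y_ay_b$ only when $X_a$ and $X_b$ touch. Then some rational $\Sigma\in\mathcal S(G)$ satisfies $u^T\Sigma u=\sigma(y)$ for $u=\sum_ay_au_a$. We call $\Sigma$ a lift of $\sigma$.*

*(ii) If the family is a bramble, there is an obstruction for which every set disjoint from some $X_a$ is blind.*

*Proof.* (i) To each pair $(a,i)$ with $i\in X_a$, assign its own coordinate $u_{(a,i)}$ in group $i$. Define $\Lambda$ by

$$u^T\Lambda u=\sum_a\ \sum_{\substack{ij\text{ an edge of }G\\ i,j\in X_a}}\big(u_{(a,i)}-u_{(a,j)}\big)^2+\sum_{l\text{ unassigned}}u_l^2.$$

Since each $X_a$ is connected, the indicator vectors $u_a$ of the coordinates $(a,\cdot)$ form a basis of the kernel.

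If $X_a$ and $X_b$ touch, choose $i\in X_a$ and $j\in X_b$ that are equal or adjacent. The monomial $u_{(a,i)}u_{(b,j)}$ has its matrix in $\mathcal S(G)$, and it equals $y_ay_b$ on $\ker\Lambda$. Linear combinations of these monomials give the lifts.

(ii) Take $\Theta=0$, so that $Z=Y$. Take $\varphi=\sum_ay_a$, and let $\Gamma$ be a lift of $\varphi^2$. This lift exists because all pairs of sets touch. If $S\cap X_a=\emptyset$, then $u_a$ shows that $S$ is blind. ∎

We can now prove the main result.

**Theorem 6.6.** *Let $G$ be any graph and let $\tau\le\operatorname{tw}(G)$. If $N_i\ge\binom n\tau$ for all $i$, then Algorithm 1 is only linear. Consequently, for every $G$ and every $\tau\in[n]$, the following are equivalent.*

1. *$\tau>\operatorname{tw}(G)$.*
2. *For all group sizes and all $B\in\mathcal S_{++}(G)$, Algorithm 1 solves (3.1) in finitely many iterations almost surely, from every starting point.*
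3. *For all group sizes and all $B\in\mathcal S_{++}(G)$, we have $\rho(B)=0$.*
4. *For each choice of group sizes, $\sup\{\rho(B):B\in\mathcal S_{++}(G)\}<1$.*

*Proof.* Take the bramble of Theorem 2.1(1). For each $\tau$-set, keep one member that is disjoint from it. This leaves a bramble with at most $\binom n\tau$ members. By Lemma 6.5(ii), there is an obstruction for which all $\tau$-sets are blind, and Theorem 6.4 applies.

For the equivalence, Theorem 4.2(ii) gives $1\Rightarrow2$, and Lemma 3.1 gives $2\Rightarrow3$. The implication $3\Rightarrow4$ is immediate. Finally, (L2) gives $4\Rightarrow1$. ∎

### 6.3. Single coordinates

Large groups were needed above because the members of a bramble may overlap. With disjoint sets, there is no restriction on the group sizes.

**Theorem 6.7.** *Suppose that $G$ has $K_{\tau+1}$ or the $(\tau+1)\times(2\tau+2)$ grid as a minor. Then Algorithm 1 is only linear for all group sizes $N_i\ge1$.*

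*Proof.* A $K_{\tau+1}$ minor gives a bramble of $\tau+1$ disjoint sets. Every $\tau$-set misses one of them, so Lemma 6.5(ii) and Theorem 6.4 apply.

For the grid, let $H$ be the graph whose vertices are the pairs of integers $(a,b)$ with $a,b\ge0$ and $a+b\le\tau$. Its edges are those of the triangles

$$\{(a,b),\ (a+1,b),\ (a,b+1)\},\qquad a+b<\tau.$$

Number the rows and columns of the grid from zero. Represent $(a,b)$ by the two grid vertices in row $b$ and columns $2a+b$ and $2a+b+1$. This exhibits $H$ as a minor of the grid, and hence of $G$. Let $X_{ab}$ be the corresponding disjoint sets in $G$.

Take $\Lambda$ from Lemma 6.5(i), and let $\Theta$ be a lift of

$$\sum_{a+b<\tau}\big(y_{ab}-y_{a+1,b}-y_{a,b+1}\big)^2.$$

Let $\mathcal P_\tau$ be the space of real polynomials in $\xi$ of degree at most $\tau$, and put $\pi_{ab}=\xi^a(1-\xi)^b$. We have $\pi_{ab}=\pi_{a+1,b}+\pi_{a,b+1}$, and the $\pi_{ab}$ with $a+b=\tau$ form a basis of $\mathcal P_\tau$. Hence $Z$ consists exactly of the vectors with

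$$y_{ab}=\lambda(\pi_{ab}),\qquad\lambda\in\mathcal P_\tau^*.$$

We claim that the squares $\lambda(\pi_{ab})^2$ span all quadratic forms in $\lambda$. By duality, it suffices to show that a quadratic form $\chi$ on $\mathcal P_\tau$ that vanishes at every $\pi_{ab}$ is zero.

We use induction on $\tau$; the case $\tau=0$ is clear. For $\tau\ge1$, apply the induction hypothesis to $\chi(\pi)$, $\chi(\xi\pi)$ and $\chi((1-\xi)\pi)$, regarded as forms in $\pi\in\mathcal P_{\tau-1}$. Then $\chi$ vanishes on three distinct hyperplanes. It is therefore divisible by three pairwise nonproportional linear forms, and so it is zero. This proves the claim.

Since $\dim\mathcal P_\tau=\tau+1$, there is a rational polynomial $\pi_*\in\mathcal P_\tau$ that is not in the span of any $\tau$ of the $\pi_{ab}$. Put $\varphi=\lambda(\pi_*)$. By the claim, $\varphi^2$ agrees on $Z$ with a rational combination of the squares $y_{ab}^2$. Let $\Gamma$ be a lift of this combination. We have obtained an obstruction.

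A $\tau$-set $S$ meets at most $\tau$ of the sets $X_{ab}$. Choose $\lambda$ that vanishes on the corresponding $\pi_{ab}$ and satisfies $\lambda(\pi_*)=1$. The associated vector of $Z$ shows that $S$ is blind. Theorem 6.4 completes the proof. ∎

Combining this with Theorem 2.1(2) and (3), with $g=2\tau+2$, gives the following.

**Corollary 6.8.** *Let $w=\operatorname{tw}(G)$. Algorithm 1 is only linear for all group sizes, including single coordinates, in each of these cases:*

1. *$\tau\le w$, and either $G$ is chordal or $\tau\le3$;*
2. *$G$ is planar and $w\ge12\tau+8$;*
3. *$w\ge C_0(2\tau+2)^{10}$.*

For example, for inverse Hessians of bandwidth $w<n$, the threshold for single coordinates is exactly $\tau=w+1$.

### 6.4. The linear rate and fixed partitions

The same construction shows that two further features of Section 4 cannot be improved.

**Corollary 6.9.** *Let the group sizes be arbitrary.*

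*(i) Suppose that $w=\operatorname{tw}(G)<\tau$ and that $G$ has a clique of size $w+1$, as it does when $G$ is chordal. Then, for Algorithm 1 applied to (3.1) and for every $k\ge1$,*

$$\sup_{B\in\mathcal S_{++}(G),\ x_0\ne x_*}\frac{\mathbf Ef(x_k)}{f(x_0)}=(1-p)^k.$$

*(ii) Suppose that $G$ is connected and that the blocks are drawn from a fixed partition of $[n]$ with at least two parts. Then RCD is only linear.*

*Proof.* (i) The upper bound is Theorem 4.2(i). The vertices of the clique, taken as singletons, form a bramble. By Lemma 6.5(ii), every block that does not contain the clique is blind. The first $k$ blocks are all of this kind with probability $(1-p)^k$. Take $B=B(z)$ and $e_0=J(z)v$. On this event, Lemma 6.3 gives $f(x_k)/f(x_0)\to1$ as $z\to0$.

(ii) Some edge of $G$ joins two different parts. Its endpoints, taken as singletons, form a bramble, and every part misses one of them. Apply Lemma 6.5(ii) and Theorem 6.4. ∎

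## 7. Conclusion

We have determined how far a sparsity pattern of the inverse Hessian can improve the block convergence results of [6], for exact Hessian blocks and exact subproblem solves. Sampling more groups than the treewidth gives almost sure superlinear convergence of the full error under Assumption 5.1. On quadratics it also gives a rate that does not depend on the condition number. For every graph, both properties fail at or below the treewidth once the groups are large enough.

For single coordinates we proved the same threshold for chordal graphs and for $\tau\le3$, and approximate versions otherwise. We do not know whether it is exact for single coordinates on every graph.
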